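\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm e}
\newcommand{\I}{\mathrm i}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}

\title{The Cost of Bounded Noise in Data-Driven Safe Output Regulation of Strict-Feedback Linear Systems with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far from a one-sided constraint a regulator must stay when it learns from noisy data and acts through a delay. The plant is a strict-feedback linear system of known order. Its coefficients, positive input gain and input delay $D$ are unknown within known bounds. It is forced by at most $q$ unknown sinusoids, with a known amplitude bound and frequencies at most $\Omega$. Only the tracking error is measured, with noise at most $\varepsilon$. Using an exponential probe and set-membership prediction, we first construct one controller that, after a start-up phase, keeps the error nonnegative and below an explicit time-varying margin. We then prove lower bounds for every safe controller, valid when the amplitude bound is large enough. For the optimal margin $M^*(t)$ after start-up, the two results give: 1) $\log(M^*/\varepsilon)$ has order $q\sqrt{D/t}+\Phi_t$, up to an additive constant, where $\Phi_t$ is an explicit cycloid in $\Omega D$; 2) for $t\ge q^2D$ it equals $\Phi_t+O(\log(2+\Phi_t))$; and 3) at such times, if they are polynomial in $q$, the margin saturates at $\varepsilon q^{1/2+o(1)}$ once $\Omega D$ reaches $\pi^{-1}\log q$. The controller uses a large initial pulse and nonconvex feasibility problems. The bounds are illustrated on vehicle platooning.
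\end{abstract}

\section{Introduction}

\subsection{Output regulation}
The internal model principle \cite{FW} explains how to cancel harmonic signals of known frequency. Adaptive internal models \cite{SIM,MT} handle unknown frequencies. Recent data-driven designs treat an unknown plant with a known exosystem \cite{Bis}, or an unknown plant and an unknown exosystem \cite{DDA}. Li and Weiss \cite{LW} consider a known plant with an unknown harmonic exosystem and Gaussian noise, and obtain mean-square convergence to the known-frequency regulator. These works concern asymptotic or averaged errors. A safety constraint concerns the worst value of the error at each instant.

\subsection{Delay compensation}
Predictor feedback compensates long input delays, and it admits adaptive versions when the delay is unknown \cite{Krs,BK}. In these versions, global results use a measurement of the actuator state. Output-feedback stabilization from data with an unknown input delay is studied in \cite{Dinh}. Whatever the design, the input chosen at time $t$ meets the disturbance at time $t+D$. An unknown exosystem must therefore be extrapolated across the delay.

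\subsection{Safety-critical control under uncertainty}
Control barrier functions \cite{Ames} and nonovershooting designs \cite{KB} enforce output constraints. Input-to-state safety \cite{KA} converts a given uncertainty bound into a safety margin, also under input delay \cite{Mol}.

The starting point of this paper is the work of Zhao, Wang and Lan \cite{ZWL}. They identify a strict-feedback plant and its exosystem by Krylov dynamic mode decomposition (DMD) during the initial delay interval, identify the delay from the measured actuator state, and obtain safe and exact regulation. Their proofs assume exact data, simple eigenvalues and generic initial states. Noise appears in their simulations, with standard deviation below $10^{-9}$ in the output-feedback case. This leaves a basic question. Once the data are noisy, what margin does safety cost, and how does it depend on the number of modes, the bandwidth, the delay and the time spent learning?

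\subsection{Data-driven prediction of harmonic signals}
Closely spaced frequencies cannot be identified stably, but the signal they generate can still be predicted. The classical estimate is the inequality of Tur\'an and Nazarov \cite{Tur,Naz}. Endpoint inequalities are collected in \cite{Erd}, and one-sided filters for Gaussian noise are constructed in \cite{Ost}. Growth just outside an observation interval was studied in \cite{CP}, and Zhang \cite{Zha} obtained the optimal order of the exponent.

For long records this exponent is bounded, and the margin is decided by the factor in front of it. That factor is related to Tur\'an's power sum problem, where small sums are produced by random choice \cite{ER} or by character sums \cite{And}. We adapt both constructions.

\subsection{Main contributions}
All results concern a plant of known order with known parameter bounds and control direction. Bounds on the noise and on the number, frequency and total amplitude of the sinusoids are also known.
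\begin{enumerate}
\item Compared with \cite{ZWL}, the controller uses only the noisy tracking error. It needs no actuator-state sensor, no separation of eigenvalues and no generic initial state. After start-up its margin is linear in the noise level and uniform in the disturbance amplitude.
\item When the amplitude bound is large enough, we prove corresponding lower bounds for all causal controllers, even those that know the plant. At times comparable to the delay the margin is exponential in $q$. A margin polynomial in $q$ requires time of order $q^2D/\log^2q$, and order $q^2D$ suffices.
\item For $t\ge q^2D$ the bounds identify the exponent of the optimal margin, with its leading constant, for every bandwidth. To our knowledge this law is new, also as a statement about extrapolating sums of sinusoids.
\end{enumerate}

\subsection{Organization}
Sec.~\ref{sec:prob} states the problem. Sec.~\ref{sec:design} constructs the controller and bounds its margin. Sec.~\ref{sec:lower} proves the lower bounds. Sec.~\ref{sec:app} applies the results to a vehicle, and Sec.~\ref{sec:con} concludes. The longer proofs of lemmas are in the Appendix.

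\subsection{Notation}
\begin{itemize}
\item $\partial$ is the time derivative, $\E$ is Euler's number, and $\gamma=\log(2+q)$.
\item $\mathcal E(N,\Omega)$ is the set of functions $\sum_{j=1}^Nc_j\E^{\I\omega_jt}$ with $c_j\in\mathbb C$ and $\omega_j\in[-\Omega,\Omega]$.
\item $\kappa,\kappa_i\ge1$ are absolute constants. The positive constants $c,C,C_i$ depend only on the plant order $n$, the box $\Theta$ and the recovery time $\bar t$ introduced below. They never depend on $q,\Omega,W,\varepsilon$ or $t$. Unnumbered constants may change between occurrences.
\end{itemize}

\section{Problem Formulation}\label{sec:prob}

\subsection{Considered plant}
The plant of \cite{ZWL} is
\begin{equation}\label{ss}
\dot X=AX+BU(t-D)+\bar GV,\qquad \dot V=SV,
\end{equation}
where $A$ is lower Hessenberg with unit superdiagonal and $B=(0,\dots,0,b)^\top$. The tracking error is $e=x_1-\bar P_rV$, and $U(t)=0$ for $t<0$. Let $p_a(s)=s^n+a_{n-1}s^{n-1}+\dots+a_0$ be the characteristic polynomial of $A$. The relative degree is $n$, so the Cayley--Hamilton theorem gives
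\begin{equation}\label{plant}
p_a(\partial)e(t)=bU(t-D)+v(t),\qquad t\ge0,
\end{equation}
where $v$ is a linear function of $V$. We work with \eqref{plant} and its state $Z=(e,\dot e,\dots,e^{(n-1)})$. The state $X$ is a linear function of $(Z,V)$.

\begin{assumption}\label{as1}
The order $n$ is known. The unknown vector $\theta=(a,b,D)$ lies in a known compact box $\Theta$, on which $b>0$ and $0<\underline D\le D\le\overline D$.
\end{assumption}

\begin{assumption}\label{as2}
For known $q\ge1$, $\Omega>0$ and $W>0$, we have $|Z(0)|\le W$ and $v\in\mathcal V$. Here $\mathcal V$ is the set of signals
\[
v(t)=\sum_{j=1}^q\alpha_j\cos(\omega_jt+\phi_j),\quad 0\le\omega_j\le\Omega,\quad \sup|v|\le W.
\]
\end{assumption}

\begin{assumption}\label{as3}
The only measurement is $y=e+\nu$, where $|\nu(t)|\le\varepsilon$ and $\varepsilon\in(0,W]$ is known.
\end{assumption}

Frequencies may be arbitrarily close to each other and may coincide with poles of the plant. A \emph{run} is a choice of $Z(0)$, $v$ and $\nu$ allowed by these assumptions. A \emph{controller} is any causal map from $y$ to a locally bounded measurable input. Since $D>0$, each run has a unique closed-loop solution, obtained by the method of steps.

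\subsection{Control objective}
The safe set is $\{e\ge0\}$; the opposite constraint is symmetric. Fix a recovery time $\bar t\in(0,1]$.

\begin{definition}
A controller is \emph{safe} for $\theta$ if $e(t)\ge0$ for all $t\ge D+\bar t$ in every run. The \emph{optimal margin} $M^*(t)$ is the infimum, over controllers safe for $\theta$, of the supremum of $e(t)$ over all runs.
\end{definition}

The controllers in this infimum may depend on $\theta$ and $t$. The aim is to determine $M^*(t)$ and to approach it with a single controller that depends on neither.

The answer involves the function
\begin{equation}\label{Phi}
\Phi(x,\rho)=\min_{0<\varphi\le\pi/2}\Big(\frac{2\rho}{\pi}\varphi+x\cot\varphi\Big),\qquad x,\rho>0.
\end{equation}
It is nondecreasing in each variable, homogeneous of degree one, and at most $\rho$. Put $\ell=2\rho/\pi$. If $x\ge\ell$, then $\Phi=\rho$. If $x\le\ell$, its graph is the cycloid
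\begin{equation}\label{cycloid}
x=\ell\sin^2\varphi,\quad
\Phi=\ell(\varphi+\sin\varphi\cos\varphi)=\int_0^x\!\sqrt{\frac{\ell-s}{s}}\diff s.
\end{equation}
For $\tau=t/D\ge2$ we write
\begin{equation}\label{rho}
\rho_t=\frac12\log\Big(2+\frac{q}{\log(q\tau)}\Big),\qquad
\Phi_t=\Phi(\Omega D,\rho_t).
\end{equation}
Note that $\Phi_t\le\rho_t\le\gamma$.

\section{Control Design Using Noisy Error Data}\label{sec:design}
We first bound the error of extrapolating a harmonic signal. We then identify the plant and the delay with a pulse that pushes toward safety. Finally, the two steps are combined into a controller that never needs the frequencies to be identified.

\subsection{Prediction of a harmonic signal}
Define the prediction gain
\begin{multline}\label{Lambda}
\Lambda(N,\Omega,T,H)=\sup\big\{|f(d)|:\ 0\le d\le H,\\
f\in\mathcal E(N,\Omega),\ |f|\le1\text{ on }[-T,0]\big\}.
\end{multline}
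It is at least $1$ and nonincreasing in $T$. We use the Tur\'an--Nazarov inequality \cite{Tur,Naz} in the following form: for $f\in\mathcal E(N,\Omega)$ and intervals $J\subset J'$,
\begin{equation}\label{turan}
\sup_{J'}|f|\le\big(\kappa_0|J'|/|J|\big)^N\sup_J|f|.
\end{equation}

\begin{lemma}\label{lem:growth}
If $f\in\mathcal E(N,\Omega)$ and $|f|\le1$ on $[-T,0]$, then
\[
|f(d)|\le\kappa_1\sqrt N\big(1+\sqrt{d/T}\big)^{\kappa_1N},\qquad d\ge0.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:growth}.\end{proof}

The order of the exponent is that of \cite{Zha}, and the Hardy-space technique is familiar for exponential sums (cf.\ \cite{Erd}). What we need is the prefactor $\sqrt N$ in the uniform norm, which parallels Sch\"affer's bound for inverse matrices \cite{Sch}. The next lemma brings in the bandwidth.

\begin{lemma}\label{lem:band}
For all $N\ge1$ and $\Omega,T,H>0$,
\[
\log\Lambda(N,\Omega,T,H)\le\Phi\big(\Omega H,\log(\kappa_1\sqrt N)\big)+\kappa N\sqrt{H/T}.
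\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:band}.\end{proof}

Applying this estimate to powers of $f$ captures the benefit of long records.

\begin{lemma}\label{lem:long}
If $\tau=t/D\ge2$ and $0<H\le(1+1/\gamma)D$, then
\[
\Lambda(4q,\Omega,t/2,H)\le\kappa\min\big\{\sqrt q,\ (2+\Phi_t)^\kappa\E^{\Phi_t}\big\}\E^{\kappa q/\sqrt\tau}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:long}.\end{proof}

\subsection{Safe identification of the plant and the delay}
The design uses the times
\begin{gather*}
H_0=\overline D+2,\quad L=nH_0,\quad t_a=\overline D+1,\quad t_b=2\overline D+2,\\
t_0=t_b+L+1,\quad T_1=t_0+H_0,\quad T_0=2T_1.
\end{gather*}

\begin{lemma}\label{lem:ode}
Let $J=[s,t]$ have length at most $T_1$.

1) If $p_a(\partial)f=\phi$ on $J$ and $|f|\le F$ on a subinterval of length $1$, then $f,\dots,f^{(n)}$ are bounded on $J$ by $C(F+\sup_J|\phi|)$.

2) Let $e$ and $E$ solve \eqref{plant} on $J$ with parameters $\theta,\hat\theta\in\Theta$, and with the same $U$, $v$ and state $Z(s)$. Then
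\[
|e(t)-E(t)|\le C|\theta-\hat\theta|\Big(|Z(s)|+\sup_J|v|+\sup_{[s-\overline D,t)}|U|\Big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:ode}.\end{proof}

Let $h_\theta$ be the solution of \eqref{plant} with $Z(0)=0$, $v=0$ and $U(t)=\E^{\sigma t}$ for $t\ge0$.

\begin{lemma}\label{lem:probe}
There is $\sigma>0$, depending only on $n$ and $\Theta$, such that for all $\theta,\theta'\in\Theta$:

1) $h_\theta\ge0$, and $h_\theta(t)\ge c$ for $t\ge D+\bar t$;

2) $|\theta-\theta'|\le C\sup_{[\overline D,t_a]}|h_\theta-h_{\theta'}|$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:probe}.\end{proof}

Let $e_{\rm free}$ be the solution with $U\equiv0$. Choose $C_1$ so that $|e_{\rm free}|+\varepsilon\le C_1W$ on $[0,T_1]$ for every $\theta$ and every run. On $[0,t_a)$, apply $U(t)=(K+K_0)\E^{\sigma t}$, with gains fixed below. At time $t_a$, select any $\hat\theta=(\hat a,\hat b,\hat D)\in\Theta$ such that
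\begin{equation}\label{ident}
|y-(K+K_0)h_{\hat\theta}|\le C_1W\quad\text{on }[\overline D,t_a].
\end{equation}
The true parameter is one such choice.

The part of the probe with gain $K$ is then withdrawn. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The initial input plan is
\begin{equation}\label{plan0}
\begin{aligned}
U_{-1}(t)&=K_0\E^{\sigma t}+KP(t),\quad P(t)=\hat b^{-1}[p_{\hat a}(\partial)\tilde h](t+\hat D),\\
\tilde h(t)&=\big(1-\psi(t-t_a-\hat D)\big)h_{\hat\theta}(t).
\end{aligned}
\end{equation}
Here $P(t)=\E^{\sigma t}$ on $[0,t_a]$, so the plan agrees with the input already applied. Moreover $|P|\le C$, and $P=0$ after $t_a+1=t_b-\overline D$. Let $e^-$ be the error that results if this plan is followed throughout.

\begin{lemma}\label{lem:start}
There is $C_2$ such that the following holds with $K_0=C_2W$ and any $K>0$, the constants being independent of $K$. We have $|\hat\theta-\theta|\le CW/K$, and
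\begin{align*}
e^-&\ge e_{\rm free}\ \text{on }[0,D+\bar t], & e^-&\ge2W\ \text{on }[D+\bar t,T_1],\\
e^-&\le CW\ \text{on }[t_b,T_1], & |U_{-1}|&\le CW\ \text{on }[t_b-\overline D,T_1].
\end{align*}
\end{lemma}
\begin{proof}
On $[0,t_a+D]$ we have $e^-=e_{\rm free}+(K+K_0)h_\theta\ge e_{\rm free}$. By \eqref{ident}, $K|h_\theta-h_{\hat\theta}|\le2C_1W$ on $[\overline D,t_a]$, and Lemma~\ref{lem:probe} bounds $|\hat\theta-\theta|$.

The zero-state response of the model $\hat\theta$ to $P$ is $\tilde h$. By Lemma~\ref{lem:ode}, that of the true plant differs from it by at most $CW/K$ on $[0,T_1]$. Hence
\[
|e^--K_0h_\theta-K\tilde h|\le CW\quad\text{on }[0,T_1],
\]
with $C$ independent of $K$ and $K_0$. Now $\tilde h\ge0$, $\tilde h=0$ after $t_b$, and $h_\theta\ge c$ after $D+\bar t$. A large $C_2$ gives the remaining claims.
\end{proof}

\subsection{Data-driven safe control}
The plan is revised at the times $t_k=t_0+k\Delta$, $k\ge0$. The update period and the prediction horizon are
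\[
\Delta=\frac{\min\{1,\underline D\}}{3\gamma},\qquad H=\hat D+2\Delta\le H_0.
\]
A \emph{window} is a closed interval of length $L$.

\begin{definition}
A signal $\hat v\in\mathcal V$ \emph{fits} a window $J$ if some solution $E$ of
\begin{equation}\label{model}
p_{\hat a}(\partial)E(t)=\hat bU(t-\hat D)+\hat v(t)
\end{equation}
satisfies $|E-y|\le2\varepsilon$ on $J$. We then also say that $E$ fits $J$. The signal $\hat v$ is \emph{consistent at $t_k$} if it fits every window contained in $[t_b,t_k]$.
\end{definition}

The solution $E$ may change from one window to another, while $\hat v$ may not. The whole record thus constrains the disturbance, but the plant error $\hat\theta-\theta$ does not accumulate, even for an unstable plant. Put $J_k=[t_k-L,t_k]$ and $\Lambda_k=\Lambda(4q,\Omega,1+k\Delta,H)$.

\begin{lemma}\label{lem:pred}
Let $v',v''$ be consistent at $t_k$. Let $E',E''$ be corresponding solutions of \eqref{model} that fit $J_k$, continued with a common input. Then
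\[
|E'-E''|\le C_3\min\{W,\varepsilon\Lambda_k\}\quad\text{on }[t_k,t_k+H].
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:pred}.\end{proof}

At time $t_k$ the controller selects, as in set-membership estimation \cite{MV}, any consistent $\hat v_k$ and a corresponding solution that fits $J_k$. Let $E_k[U]$ denote the continuation of this solution under a plan $U$. With $\psi_k(t)=\psi((t-t_k-\hat D)/\Delta)$, set
\begin{align}
\mu_k&=\varepsilon+C_3\min\{W,\varepsilon\Lambda_k\},\label{mu}\\
U_k(t)&=U_{k-1}(t)\notag\\
&\quad+\hat b^{-1}\Big[p_{\hat a}(\partial)\big(\psi_k(\mu_k-E_k[U_{k-1}])\big)\Big](t+\hat D).\label{update}
\end{align}
The controller applies $U_{-1}$ on $[0,t_0)$ and $U_k$ on $[t_k,t_{k+1})$. The correction in \eqref{update} vanishes for $t\le t_k$, so the law is causal. By linearity,
\begin{equation}\label{blend}
E_k[U_k]=(1-\psi_k)E_k[U_{k-1}]+\psi_k\mu_k.
\end{equation}
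In particular, $E_k[U_k]=\mu_k$ after $t_{k+1}+\hat D$. The levels $\mu_k$ are nonincreasing. Finally, the probe gain is
\begin{equation}\label{K}
K=C_4\gamma^nW^2/\varepsilon.
\end{equation}

\subsection{Result with the data-driven controller}
\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as1}--\ref{as3} hold and let $C_4$ be large enough. For every $\theta\in\Theta$ and every run, the closed loop formed by \eqref{plant} and the controller \eqref{ident}--\eqref{K} has the following properties.

1) Every selection is possible and $|\hat\theta-\theta|\le C\varepsilon/W$. The quantity $|Z|+|U|$ is at most $C\gamma^nW^2/\varepsilon$ at all times, and at most $C\gamma^nW$ for $t\ge T_0$.

2) $e(t)\ge0$ for all $t\ge D+\bar t$. Before that time $e\ge e_{\rm free}$. Hence $e\ge0$ at all times if the uncontrolled error is safe on $[0,D+\bar t]$.

3) For all $t\ge T_0$, with $\tau=t/D$,
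\begin{equation}\label{upper}
e(t)\le C\varepsilon\min\big\{\sqrt q,\ (2+\Phi_t)^\kappa\E^{\Phi_t}\big\}\,\E^{\kappa q/\sqrt\tau}.
\end{equation}
\end{theorem}

\begin{proof}
Let $I_0=[t_0,t_1+\hat D]$ and $I_j=[t_j+\hat D,t_{j+1}+\hat D]$ for $j\ge1$. We show by induction that all updates are possible and that
\begin{equation}\label{tube}
0\le e\le C_5W\ \text{on }[t_b,\infty),\qquad e\le2\mu_{j-1}\ \text{on }I_j,\ j\ge1.
\end{equation}
The constant $C_5$ is chosen so that $C_5W$ exceeds $2(1+C_3)W$ and the bound on $e^-+2\varepsilon$ over $[t_b,T_1]$ given by Lemma~\ref{lem:start}. No constant in the induction depends on $K$.

\emph{Input bound.} Suppose that updates $0,\dots,k$ have been made. If $k\ge1$, then $E_k[U_{k-1}]=\mu_{k-1}+g$ on $I_k$, where $g=E_k[U_{k-1}]-E_{k-1}[U_{k-1}]$. This function solves $p_{\hat a}(\partial)g=\hat v_k-\hat v_{k-1}$, and $|g|\le4\varepsilon$ on $J_k\cap J_{k-1}$. By Lemma~\ref{lem:ode}, $E_k[U_{k-1}]$ and its first $n$ derivatives are bounded by $CW$ on $I_k$.

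The same bound holds for $k=0$, by Lemmas~\ref{lem:ode} and \ref{lem:start}, because $|E_0-e^-|\le3\varepsilon$ on $J_0$. Now $\hat bU_k(t)=(p_{\hat a}(\partial)E_k[U_k]-\hat v_k)(t+\hat D)$, and $\Delta^{-1}\le C\gamma$. With \eqref{blend}, applied to each update, this yields
\begin{equation}\label{ubound}
|U|\le C\gamma^nW\quad\text{on }[t_b-\overline D,t_{k+1}).
\end{equation}

\emph{Consistency of the true disturbance.} Assume that the updates before $t_k$ have been made and that \eqref{tube} holds up to $t_k$. For $k=0$ this follows from Lemma~\ref{lem:start}. By Lemma~\ref{lem:ode} and the input bound, $|Z(s)|\le C\gamma^nW$ for $s\in[t_b,t_k-1]$. For such $s$, let $E^s$ solve \eqref{model} with $\hat v=v$ and state $Z(s)$ at time $s$. As long as $s\le t\le s+T_1$ and the input bound holds before $t$, Lemma~\ref{lem:ode} gives
\begin{equation}\label{mismatch}
|E^s(t)-e(t)|\le C\frac WK\gamma^nW\le\varepsilon.
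\end{equation}
The last step holds for large $C_4$. We also take $C_4$ large enough that $|\hat\theta-\theta|\le\Delta$.

Every window in $[t_b,t_k]$ starts at such an $s$, since $L\ge2$. Thus $v$ is consistent at $t_k$, and update $k$ is possible. By \eqref{ubound}, estimate \eqref{mismatch} now holds up to $t_{k+1}$.

\emph{Output bound.} Let $t\in[t_k,t_{k+1}]$. Then $t\in I_j$ for some $j\le k$. Take $s=t_{\max\{j-1,0\}}-L$. By \eqref{mismatch}, $E^s$ fits $J_j$, and also $J_{j-1}$ if $j\ge1$. For these indices $i$, the difference $d_i=E^s[U]-E_i[U]$ does not depend on the future plan. Since $I_j\subset[t_i,t_i+H]$, Lemma~\ref{lem:pred} gives $|d_i|\le\mu_i-\varepsilon$ on $I_j$.

On $I_j$ the model output depends only on inputs before $t_{j+1}$, and these agree with $U_j$. Adding $d_j$ to \eqref{blend} therefore gives
\begin{equation}\label{convex}
E^s=(1-\psi_j)E^s[U_{j-1}]+\psi_j(\mu_j+d_j)\quad\text{at time }t.
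\end{equation}
If $j\ge1$, then $E^s[U_{j-1}]=\mu_{j-1}+d_{j-1}$ on $I_j$. Both points of this convex combination lie in $[\varepsilon,2\mu_{j-1}-\varepsilon]$, so \eqref{mismatch} gives $0\le e(t)\le2\mu_{j-1}$.

If $j=0$, the estimate \eqref{mismatch} applied to the plan $U_{-1}$ gives $|E^s[U_{-1}]-e^-|\le\varepsilon$ on $I_0$. As $e^-\ge2W\ge2\varepsilon$ there, both points in \eqref{convex} lie in $[\varepsilon,C_5W-\varepsilon]$. Hence $0\le e(t)\le C_5W$. This completes the induction.

1) The parameter bound follows from Lemma~\ref{lem:start} and \eqref{K}. Before $t_0$ the input and the state are bounded by $CK$. From $t_b$ on, use \eqref{tube}, \eqref{ubound} and Lemma~\ref{lem:ode}.

2) We have $e=e^-$ on $[0,t_0]$. Combine Lemma~\ref{lem:start} with \eqref{tube}.

3) If $t\ge T_0$, then $t\in I_j$ with $j\ge1$ and $1+(j-1)\Delta\ge t-T_1\ge t/2$. Also $H\le D+3\Delta\le(1+1/\gamma)D$. Thus $e(t)\le2\mu_{j-1}\le C\varepsilon\Lambda(4q,\Omega,t/2,H)$, and Lemma~\ref{lem:long} applies.
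\end{proof}

\begin{remark}
Sampled data suffice. Property 1) bounds $|\dot e|$ by $CK$. Samples with noise at most $\varepsilon/2$, held over periods of length at most $\varepsilon/(2CK)$, therefore satisfy Assumption~\ref{as3}. The argument is not circular: if the noise bound holds on $[0,t]$, the bound on $\dot e$ holds on $[0,t+D]$.
\end{remark}

\section{Limits of Every Safe Controller}\label{sec:lower}
The \emph{quiet run} is the run with $Z(0)=0$, $v=0$ and $\nu=0$. Denote its error by $e^0$. We show that safety forces a margin even in this run.

\subsection{Disturbances hidden by the noise}
\begin{lemma}\label{lem:hide}
Let a controller ensure $e(t)\ge0$ in every run, at a fixed time $t>D$. Let $f$ be a sum of at most $q$ real sinusoids with frequencies in $[0,\Omega]$. Suppose that $|f|\le\varepsilon$ on $[0,t-D]$ and $W\ge C\max_{j\le n}\sup|f^{(j)}|$. Then $e^0(t)\ge f(t)$.
\end{lemma}
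\begin{proof}
Consider the run with $Z(0)=-(f,\dots,f^{(n-1)})(0)$ and $v=-p_a(\partial)f$. Let the noise equal $f$ on $[0,t-D]$ and zero afterwards. By the method of steps, its measurement and its input coincide on $[0,t-D]$ with those of the quiet run. Its error at time $t$ is $e^0(t)-f(t)$, which must be nonnegative.
\end{proof}

We need a band-limited signal that is small in the past and then rises as fast as Lemma~\ref{lem:band} permits. The following confluent hypergeometric function does so.

\begin{lemma}\label{lem:chirp}
Let $\rho>0$, $\ell=2\rho/\pi$, and
\begin{equation}\label{F}
F(x)=\frac1\pi\int_{-\infty}^{\infty}\cos(\ell u-x\tanh u)\sech u\diff u.
\end{equation}
Then $|F(x)|\le F(0)=\sech\rho$ for $x\le0$. For $0<x\le\ell$, with $\Phi=\Phi(x,\rho)$,
\[
F(x)\ge F(0)\,\frac{\E^{\Phi-2}}{\max\{1,\Phi^2\}}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:chirp}.\end{proof}

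\subsection{Result for arbitrary controllers}
\begin{theorem}\label{thm:lower}
Fix $\theta\in\Theta$ and $t=\tau D$ with $\tau\ge2$. Let a controller, which may depend on $\theta$ and $t$, ensure $e(t)\ge0$ in every run. Its quiet run has the following properties.

1) If $W\ge C\varepsilon\sqrt q\,\gamma^n$, then $e^0(t)\ge\kappa^{-1}\varepsilon\,\E^{\Phi_t}/(2+\Phi_t)^2$.

2) There is $W_0$, depending on $\Theta,q,\Omega,\varepsilon$ but not on $t$, such that $W\ge W_0$ implies $e^0(t)\ge\frac12\varepsilon\,\E^{q/\sqrt\tau}$.

3) Let $\beta\ge1$. If $\tau\le q^\beta$, $\Omega D\ge\pi q^{1/4}$ and $W\ge C\varepsilon q^{1/2+n/4}$, then $e^0(t)\ge c_\beta\,\varepsilon\sqrt q$, where $c_\beta>0$ depends only on $\beta$.
\end{theorem}

\begin{proof}
In each case we construct a signal for Lemma~\ref{lem:hide}. The choice $f\equiv\varepsilon$ already gives $e^0(t)\ge\varepsilon$.

1) Put $\rho=\rho_t$, $\ell=2\rho/\pi$ and $x_*=\min\{\Omega D,\ell\}$, so that $\Phi(x_*,\rho)=\Phi_t$. In the spirit of \cite{ER}, draw $u_1,\dots,u_q$ independently with density $\pi^{-1}\sech u$, and set
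\[
F_q(x)=\frac1q\sum_{j=1}^q\cos(\ell u_j-x\tanh u_j).
\]
The mean of $F_q$ is $F$, and both functions are $1$-Lipschitz and bounded by $1$. By Hoeffding's inequality, $|F_q(x)-F(x)|>\lambda$ has probability at most $2\E^{-q\lambda^2/2}$.

The interval $[-(\tau-1)x_*,x_*]$ has a $q^{-1/2}$-net with at most $\kappa q\tau$ points. A union bound gives a realization for which, on this whole interval,
\[
|F_q-F|\le\min\big\{2,\ \kappa\sqrt{\log(q\tau)/q}\big\}\le\kappa_2\E^{-\rho}.
\]
Define
\[
f(s)=\frac{\varepsilon\E^\rho}{\kappa_2+2}\,F_q\Big(x_*\frac{s-t+D}{D}\Big).
\]
Its frequencies are at most $x_*/D\le\Omega$. Its derivatives of orders $0,\dots,n$ are bounded by $C\varepsilon\sqrt q\,\gamma^n$. Since $\E^{-\rho}\le F(0)\le2\E^{-\rho}$, Lemma~\ref{lem:chirp} gives $|f|\le\varepsilon$ on $[0,t-D]$ and
\[
f(t)\ge\frac{\varepsilon(R-\kappa_2)}{\kappa_2+2},\qquad R=\frac{\E^{\Phi_t-2}}{\max\{1,\Phi_t^2\}}.
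\]
This proves the claim if $R\ge2\kappa_2$. Otherwise it follows from $e^0(t)\ge\varepsilon$.

2) Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m=2q-1$. Put $r=(t-D)/2$ and $\omega=\min\{1/(r+D),\Omega/m\}$, and define
\begin{equation}\label{cheb}
f(s)=\varepsilon\,\mathsf T_m\Big(\frac{\sin\omega(s-r)}{\sin\omega r}\Big).
\end{equation}
As $\mathsf T_m$ is odd, $f$ contains only the $q$ frequencies $\omega,3\omega,\dots,m\omega$. Clearly $|f|\le\varepsilon$ on $[0,t-D]$. At $s=t$ the argument of $\mathsf T_m$ is at least $1+(D/r)\cos1\ge1+1/\tau\ge\cosh(\tau^{-1/2})$. Hence $f(t)\ge\frac12\varepsilon\E^{m/\sqrt\tau}$.

Finally, $\omega r\ge\min\{1/3,\Omega\underline D/(2m)\}$, so $\sup|f|$ is bounded independently of $t$. Bernstein's inequality bounds its derivatives, which defines $W_0$.

3) We may assume that $q$ is large in terms of $\beta$. Take a prime $p\in[q/2,q]$, $m=\lceil\beta\rceil+1$ and $Q=p^m-1$. Then $p^{1/4}\tau\le Q/2$. Katz's estimate \cite{Katz} states that if $\mathbb F_{p^m}=\mathbb F_p(\alpha)$, then every nontrivial multiplicative character $\chi$ of this field satisfies
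\[
\Big|\sum_{j\in\mathbb F_p}\chi(\alpha+j)\Big|\le(m-1)\sqrt p.
\]
As in \cite{And}, take $\chi$ of order $Q$ and write $\chi(\alpha+j)=\E^{\I\vartheta_j}$ with $|\vartheta_j|\le\pi$. The sum $S_l=\sum_j\E^{\I l\vartheta_j}$ equals $p$ if $Q$ divides $l$. Otherwise $|S_l|\le(m-1)\sqrt p$.

To pass to continuous time, let $w(\vartheta)=1-|\vartheta|/\pi$. For real $x$ and $|\vartheta|\le\pi$, the Fourier series
\[
w(\vartheta)\E^{\I\vartheta x}=\sum_{l\in\mathbb Z}\hat w(x-l)\E^{\I l\vartheta},\qquad \hat w(x)=\frac{1-\cos\pi x}{\pi^2x^2},
\]
converges absolutely. Here $\hat w\ge0$, $\hat w(0)=1/2$, and $\vartheta=0$ gives $\sum_l\hat w(x-l)=1$. Consequently
\[
g(x):=\sum_jw(\vartheta_j)\cos\vartheta_jx=\re\sum_l\hat w(x-l)S_l
\]
satisfies $g(0)\ge p/2-(m-1)\sqrt p\ge p/4$. For $p^{1/4}\le x\le Q/2$,
\[
|g(x)|\le(m-1)\sqrt p+\kappa p/x^2\le\kappa_3m\sqrt p.
\]
The signal $f(s)=\varepsilon g(p^{1/4}(t-s)/D)/(\kappa_3m\sqrt p)$ meets the conditions of Lemma~\ref{lem:hide}, and $f(t)\ge\varepsilon\sqrt p/(4\kappa_3m)$.
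\end{proof}

\begin{corollary}\label{cor}
Let Assumptions \ref{as1}--\ref{as3} hold, with $t\ge T_0$ and $W\ge C\varepsilon\sqrt q\,\gamma^n$. The following estimates hold for $M^*(t)$, and also for the worst-case error of the single controller of Theorem~\ref{thm:upper}.

1) If also $W\ge W_0$, then, with $\Psi=\Phi_t+q/\sqrt\tau$,
\[
\kappa^{-1}\Psi-C\le\log(M^*(t)/\varepsilon)\le\kappa\Psi+C.
\]

2) If $\tau\ge q^2$, then
\[
\big|\log(M^*(t)/\varepsilon)-\Phi_t\big|\le\kappa\log(2+\Phi_t)+C.
\]

3) Let $q\to\infty$ with $q^2\le\tau\le q^\beta$ and $\beta$ fixed.

a) For fixed $\Omega D$, $M^*(t)=\varepsilon\exp\big((2+o(1))\sqrt{\pi^{-1}\Omega D\log q}\big)$.

b) For $\Omega D=\pi^{-1}\sin^2\varphi\,\log q$ with fixed $\varphi\in(0,\pi/2]$,
\[
M^*(t)=\varepsilon\,q^{(\varphi+\sin\varphi\cos\varphi)/\pi+o(1)}.
\]

c) For $\Omega D\ge\pi^{-1}\log q$, $M^*(t)=\varepsilon q^{1/2+o(1)}$. Under the conditions of Theorem~\ref{thm:lower}, part 3), $M^*(t)$ lies between two constant multiples of $\varepsilon\sqrt q$.
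\end{corollary}
\begin{proof}
Parts 1) and 2), and the last statement of c), combine the two theorems. In part 3), $\rho_t=(\frac12+o(1))\log q$. Insert this in \eqref{cycloid}, and note that $\Phi\sim2\sqrt{\ell x}$ as $x/\ell\to0$.
\end{proof}

\begin{remark}
A margin of at most $\varepsilon q^\beta$ requires $t\ge q^2D/\log^2(2q^\beta)$ when $W\ge W_0$. After $t=q^2D$ further improvement is very slow. For fixed $\Omega D$, a margin $O(\varepsilon)$ uniformly in $q$ forces $\rho_t$ to be bounded, and hence $t/D$ to be exponential in $q$. By \eqref{upper}, exponential time also suffices.
\end{remark}

\section{Application in Safe Vehicle Platooning}\label{sec:app}
Consider the vehicle model of \cite{ZWL}, with mass $M$, resistance coefficient $f_1$ and a delayed drive force. The spacing error of the front vehicle obeys \eqref{plant} with $n=2$, $p_a(s)=s^2+(f_1/M)s$ and $b=1/M$. The ramp in the leader's position contributes a constant to $v$. With the signals used there, $v$ has frequencies $0$, $1/2$ and $1$, so one may take $q=3$ and $\Omega=1$. Theorem~\ref{thm:upper} keeps the spacing safe after $D+\bar t$, using a noisy range sensor alone.

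The cost of early decisions can be computed explicitly. Letting $\omega\to0$ in \eqref{cheb} gives a lower bound on the extra spacing that tends, as $W\to\infty$, to
\[
\varepsilon\,\mathsf T_{2q-1}\Big(\frac{\tau+1}{\tau-1}\Big).
\]
The error at $t=2D$ is decided by data from the initial delay interval, the interval used for DMD in \cite{ZWL}. At that time the bound is $3363\,\varepsilon$ for $q=3$ and exceeds $3.8\times10^6\,\varepsilon$ for $q=5$. So, for a large amplitude bound and $q=3$, a sensor accurate to one millimetre forces more than three metres of extra spacing. This sensitivity belongs to the short data window, and no other identification algorithm removes it.

\section{Conclusion and Future Work}\label{sec:con}
For strict-feedback linear plants with known order and known bounds, we constructed one error-feedback controller that is safe under bounded noise, and we bounded the margin of every safe controller from below. When the amplitude bound is large enough, the results determine the order of the logarithm of the optimal margin after start-up. They determine its leading term for $t\ge q^2D$.

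Three questions remain open here. The constant multiplying $q\sqrt{D/t}$ is not determined. The start-up pulse has size $\gamma^nW^2/\varepsilon$, and we do not claim that this is necessary. Finally, selecting a consistent disturbance is a nonconvex feasibility problem, for which no efficient algorithm is given.

\appendices

\section{The proof of Lemma~\ref{lem:growth}}\label{app:growth}
Put $\alpha=2\kappa_0N/T$ and $g(t)=f(-t)\E^{-\alpha t}$. For $t\ge T$, \eqref{turan} gives $|f(-t)|\le(\kappa_0t/T)^N\le\E^{\alpha t/2}$. Hence $|g(t)|\le\E^{-\alpha t/2}$ for all $t\ge0$, and $\int_0^\infty|g|^2\le1/\alpha$. Define
\[
\mathcal G(s)=\sum_{j=1}^N\frac{c_j}{s+\alpha+\I\omega_j},\qquad
\mathcal B(s)=\prod_{j=1}^N\frac{s-\alpha+\I\omega_j}{s+\alpha+\I\omega_j}.
\]
The first function is the Laplace transform of $g$. Let $\|\cdot\|_x$ be the $L^2$ norm on the line $\re s=x$, and fix $x>\alpha$.

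We have $|\mathcal B|=1$ on the imaginary axis. The strictly proper function $\mathcal G/\mathcal B$ has no poles in the closed left half-plane, so it belongs to the Hardy space of that half-plane. Thus
\[
\|\mathcal G/\mathcal B\|_{-x}\le\|\mathcal G/\mathcal B\|_0=\|\mathcal G\|_0\le\sqrt{2\pi/\alpha}.
\]
Next, $1-\mathcal B$ belongs to the Hardy space of the right half-plane and equals $2\alpha N/s+O(s^{-2})$ at infinity. On the axis, $|1-\mathcal B|^2=2\re(1-\mathcal B)$. Closing the contour to the right gives $\|1-\mathcal B\|_0^2=4\pi\alpha N$. From $\mathcal B(-x+\I y)\overline{\mathcal B(x+\I y)}=1$ we get
\[
\|\mathcal B-1\|_{-x}\le\Big(\frac{x+\alpha}{x-\alpha}\Big)^N\|1-\mathcal B\|_x\le\Big(\frac{x+\alpha}{x-\alpha}\Big)^N\sqrt{4\pi\alpha N}.
\]

The number $f(d)\E^{\alpha d}=g(-d)$ is the sum of the residues of $\mathcal G(s)\E^{-sd}$. In the strip $-x<\re s<0$, the function $(\mathcal G/\mathcal B)(\mathcal B-1)\E^{-sd}$ has the same residues, and it decays quadratically. Integrate it along the two boundary lines and apply the Cauchy--Schwarz inequality. This gives
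\[
|f(d)|\E^{\alpha d}\le\sqrt{2N}\Big(1+\E^{xd}\Big(\frac{x+\alpha}{x-\alpha}\Big)^N\Big).
\]
For $d>0$, the choice $x-\alpha=\sqrt{2\alpha N/d}$ yields
\[
|f(d)|\le2\sqrt{2N}\exp\big(2\sqrt{2\alpha Nd}\big)\le2\sqrt{2N}\,\E^{\kappa N\sqrt{d/T}}.
\]
This proves the lemma for $d\le T$, because $u\log2\le\log(1+u)$ on $[0,1]$. For $d>T$ it follows directly from \eqref{turan}. We take $\kappa_1\ge3$.

\section{The proof of Lemma~\ref{lem:band}}\label{app:band}
Let $f\ne0$ be admissible in \eqref{Lambda}, and let $0<d\le H$. Put $\rho=\log(\kappa_1\sqrt N)$. Fix $\varphi\in(0,\pi/2)$ and $\xi=d/\sin^2\varphi$. On the domain $\mathbb C\setminus((-\infty,0]\cup[\xi,\infty))$ define, with principal branches,
\begin{align*}
u_1(z)&=\tfrac12+\tfrac1\pi\re\arcsin(2z/\xi-1),\\
u_2(z)&=\re\sqrt{z(\xi-z)},\\
u_3(z)&=\log\big|1+\sqrt{z/T}\big|.
\end{align*}
These functions are harmonic and nonnegative. On $[\xi,\infty)$ we have $u_1=1$, and on the negative axis $u_3(t)=\frac12\log(1+|t|/T)$. With $w=z-\xi/2$,
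\[
2u_2^2=|\xi^2/4-w^2|+\re(\xi^2/4-w^2)\ge|w|^2-\re w^2,
\]
so $u_2(z)\ge|\operatorname{Im}z|$. Since $|f(z)|\le\E^{\Omega|\operatorname{Im}z|}\sum_j|c_j|$, the subharmonic function
\[
u=\log|f|-\rho u_1-\Omega u_2-\kappa Nu_3
\]
is bounded above.

For a large absolute $\kappa$, its boundary values are nonpositive. On $[-T,0]$ this is the hypothesis on $f$. On $[\xi,\infty)$ it is Lemma~\ref{lem:growth}. On $(-\infty,-T]$ it follows from $\log|f(t)|\le N\log(\kappa_0|t|/T)$, which is \eqref{turan}.

The maximum principle for subharmonic functions that are bounded above permits the single exceptional boundary point $\infty$ \cite{Ran}. Thus $u\le0$. At $z=d$ we have $u_1=2\varphi/\pi$, $u_2=d\cot\varphi$ and $u_3\le\sqrt{d/T}$. Therefore
\[
\log|f(d)|\le\frac{2\rho}{\pi}\varphi+\Omega H\cot\varphi+\kappa N\sqrt{H/T}.
\]
Take the infimum over $\varphi$.

\section{The proof of Lemma~\ref{lem:long}}\label{app:long}
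Put $N=4q$, $T=t/2$ and $\rho=\rho_t$. Since $H\le2D$, we have $\sqrt{H/T}\le2/\sqrt\tau$. The bound with $\sqrt q$ then follows from Lemma~\ref{lem:growth}.

If $f\in\mathcal E(N,\Omega)$ and $1\le k\le N$, then $f^k\in\mathcal E(N_k,k\Omega)$, where
\[
N_k=\binom{N+k-1}{k}\le(2\E N/k)^k.
\]
The right-hand side increases with $k\le N$. Let $k$ be the largest integer in $[1,N]$ for which it is at most $\sqrt\tau$, and let $k=1$ if there is none. Then $N_k\le\max\{N,\sqrt\tau\}$. Apply Lemma~\ref{lem:band} to $f^k$ and divide by $k$. With $r=N/k$, homogeneity of $\Phi$ gives
\begin{equation}\label{power}
\log\Lambda\le\Phi\big(\Omega H,\log\kappa_1+\tfrac12\log(2\E r)\big)+\kappa(1+q/\sqrt\tau).
\end{equation}

Suppose $k<N$. Then $k+1$ violates the defining condition, and $k+1\le2k$, so $4k\log(2\E r)\ge\log\tau$. By monotonicity, also $k\log(2\E r)\ge\log(2\E N)\ge\log q$. Adding these inequalities gives
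\[
\frac{r}{\log(2\E r)}\le\frac{20q}{\log(q\tau)}\le20\E^{2\rho}.
\]
The outer inequality also holds for $k=N$. It follows that the second argument of $\Phi$ in \eqref{power} is at most $\rho'=\rho+\kappa\log(2+\rho)$.

By monotonicity and homogeneity,
\[
\Phi(\Omega H,\rho')\le\max\{1+1/\gamma,\ \rho'/\rho\}\,\Phi_t.
\]
We have $\Phi_t\le\rho\le\gamma$, and $s^{-1}\log(2+s)$ is decreasing. The right-hand side is therefore at most $\Phi_t+1+\kappa\log(2+\Phi_t)$, which completes the proof.

\section{The proof of Lemma~\ref{lem:ode}}\label{app:ode}
Let $A_a$ be the companion matrix of $p_a$, let $\mathbf e_j$ be the standard basis vectors, and put $g_a(t)=\mathbf e_1^\top\E^{A_at}\mathbf e_n$. The observability Gramian of $(\mathbf e_1^\top,A_a)$ on $[0,1]$ is positive definite and continuous in $a$. It is thus uniformly positive on $\Theta$. After subtracting the forced response, this bounds the state at the start of the unit subinterval by $C(F+\sup|\phi|)$. Variation of constants and the equation itself then give part 1).

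For part 2), write
\begin{multline*}
e(t)=\mathbf e_1^\top\E^{A_a(t-s)}Z(s)+\int_s^tg_a(t-r)v(r)\diff r\\
+b\int_{s-D}^{t-D}g_a(t-D-r)U(r)\diff r.
\end{multline*}
The kernels are smooth in $\theta$, and the limits of the last integral move by $|D-\hat D|$. The stated Lipschitz bound follows.

\section{The proof of Lemma~\ref{lem:probe}}\label{app:probe}
Choose $\sigma_0>0$ larger than $\|A_a\|$ on $\Theta$, so that $|g_a(s)|\le\E^{\sigma_0s}$. There is $s_0>0$ such that $g_a(s)\ge s^{n-1}/(2(n-1)!)$ on $[0,s_0]$, uniformly on $\Theta$. We have $h_\theta=0$ on $[0,D]$, and afterwards
\[
h_\theta(t)=b\,\E^{\sigma(t-D)}\int_0^{t-D}g_a(s)\E^{-\sigma s}\diff s.
\]
For $\sigma\ge\max\{1/s_0,\sigma_0+1\}$, the integral over $[0,s_0]$ is at least $c\sigma^{-n}$. The absolute integral over $[s_0,\infty)$ is at most $\E^{-(\sigma-\sigma_0)s_0}$. Choose $\sigma$ so that the second quantity is less than half the first. This proves part 1).

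For $t\ge\overline D$, $h_\theta(t)$ is the sum of the residues of $\mathcal H_\theta(s)\E^{st}$, where
\[
\mathcal H_\theta(s)=\frac{b\,\E^{-sD}}{p_a(s)(s-\sigma)}.
\]
Writing this sum as an integral over a fixed large circle extends $\theta\mapsto h_\theta|_{[\overline D,t_a]}$ smoothly to a neighbourhood of $\Theta$. The functions $t^j\E^{\lambda t}$ are linearly independent. Hence such a residue sum vanishes on an interval only if the underlying meromorphic function has no poles.

If $\mathcal H_\theta-\mathcal H_{\theta'}$ has no poles, the poles of the two terms agree with multiplicity, so $a=a'$. Then $b\E^{-sD}=b'\E^{-sD'}$ at $s=\sigma$ and at a root of $p_a$, whose real part is less than $\sigma$. Taking moduli gives $D=D'$ and $b=b'$. The map is therefore injective.

Its derivative in the direction $(\delta a,\delta b,\delta D)$ corresponds to
\[
\mathcal H_\theta(s)\big(\delta b/b-s\,\delta D-\delta p(s)/p_a(s)\big),\qquad \deg\delta p<n.
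\]
If this function has no poles, the bracket vanishes at every pole of $\mathcal H_\theta$. In particular $\delta p/p_a$ has no poles, so $\delta p=0$. The remaining affine function vanishes at two points, so $\delta b=\delta D=0$. A smooth injective immersion has a Lipschitz inverse on a compact set, which proves part 2).

\section{The proof of Lemma~\ref{lem:pred}}\label{app:pred}
The difference $f=E'-E''$ solves $p_{\hat a}(\partial)f=v'-v''$, and $|f|\le4\varepsilon$ on $J_k$. Lemma~\ref{lem:ode} gives the bound $CW$.

Write $\det(zI-\E^{A_{\hat a}H_0})=\sum_{i=0}^n\beta_iz^{n-i}$. Then $\beta_0=1$ and $|\beta_i|\le C$. By the Cayley--Hamilton theorem, the operator
\[
(\mathcal Rf)(t)=\sum_{i=0}^n\beta_if(t-iH_0)
\]
annihilates the solutions of the homogeneous equation. Extend $g_{\hat a}$ by zero to negative arguments. Every solution $\tilde f$ of $p_{\hat a}(\partial)\tilde f=v'-v''$ on $[t-L,t]$ then satisfies
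\[
(\mathcal R\tilde f)(t)=\int_0^L(\mathcal Rg_{\hat a})(s)\,(v'-v'')(t-s)\diff s=:z(t).
\]
The function $z$ does not depend on the solution chosen, and it belongs to $\mathcal E(4q,\Omega)$.

Let $t\in[t_b+L,t_k]$, an interval of length $1+k\Delta$. Both disturbances fit $[t-L,t]$, so there is such a solution with $|\tilde f|\le4\varepsilon$. Thus $|z(t)|\le C\varepsilon$. By \eqref{Lambda}, $|z|\le C\varepsilon\Lambda_k$ on $[t_k,t_k+H]$.

For $t$ in the latter interval, the points $t-iH_0$ with $1\le i\le n$ lie in $J_k$. Therefore
\[
|f(t)|\le|z(t)|+4\varepsilon\sum_{i=1}^n|\beta_i|\le C\varepsilon\Lambda_k.
\]

\section{The proof of Lemma~\ref{lem:chirp}}\label{app:chirp}
By symmetry, the cosine in \eqref{F} may be replaced by $\E^{\I(\ell u-x\tanh u)}$. The Fourier transform of $\sech$ gives $F(0)=\sech(\pi\ell/2)=\sech\rho$. The $u$-derivative of the new integrand is that integrand multiplied by $\I\ell-\I x\sech^2u-\tanh u$, and its integral is zero. This identity reads
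\begin{equation}\label{ode}
(xF')'=(\ell-x)F.
\end{equation}

For $x>0$, the function $G(x)=F(-x)$ satisfies $(xG')'=-(\ell+x)G$. Consequently
\[
\Big(G^2+\frac{(xG')^2}{x(\ell+x)}\Big)'=(xG')^2\Big(\frac1{x(\ell+x)}\Big)'\le0.
\]
The expression being differentiated tends to $F(0)^2$ as $x\downarrow0$. Hence $|G|\le F(0)$.

On $(0,\ell]$, \eqref{ode} shows that $F>0$ and $F'>0$. Put $Y=xF'/F>0$ and $Y_0=\sqrt{x(\ell-x)}$. Then $Y'=(Y_0^2-Y^2)/x$. We claim that $Y>Y_0-1$, which holds near $0$. At a first point of equality we would have $Y_0>1$ and
\[
Y'=\frac{2Y_0-1}{x}>\frac{\ell-x}{Y_0}>\frac{\ell-2x}{2Y_0}=Y_0',
\]
which is impossible. Thus $Y\ge Y_0-\min\{1,\sqrt{\ell x}\}$. By \eqref{cycloid},
\[
\log\frac{F(x)}{F(0)}=\int_0^x\frac{Y(s)}s\diff s\ge\Phi-2-\log\max\{1,\ell x\}.
\]
Finally, \eqref{cycloid} gives $\Phi\ge\ell\sin\varphi=\sqrt{\ell x}$, and the lemma follows.

\end{document}
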